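\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ave}{\mathbf{A}}
\newcommand{\Har}{\mathbf{H}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BSigma}{\mathbf{\Sigma}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Lower Bounds for Harmonic Means]{Sharp Lower Bounds for Harmonic Means of Isotropic Sample Covariance Matrices}
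\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lodhia showed that, for small $n$, the harmonic mean $\Har$ of $n$ independent Wishart matrices with expectation $\Id$ and limiting aspect ratio $\gamma\in(0,1)$ is closer to $\Id$ in operator norm than their arithmetic mean $\Ave$. We prove that whenever the Gaussian limit of the gain $\|\Ave-\Id\|-\|\Har-\Id\|$ is non-negative, it is an asymptotic lower bound for the gain under every isotropic distribution whose one-dimensional marginals have uniformly bounded moments of some order $p>8$. We assume neither independent coordinates nor concentration of the norm. If the squared marginals are only uniformly integrable, the gain remains asymptotically non-negative for these $n$ and $\gamma$, and it can vanish. For $n=2$, under uniform integrability and a variance condition whose constant is sharp, no monotone idempotent matrix mean has a smaller limiting error than $\Har$, and the Gaussian error $\sqrt{\gamma(2-\gamma)}$ cannot be lowered by changing the mean or the distribution.
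\end{abstract}

\maketitle

\section{Introduction}

Sample covariance matrices are the basic examples of positive semidefinite random matrices. Let $x$ be a $P$-dimensional random vector which is isotropic, meaning that $\E xx^*=\Id$. Let $\BX_1,\ldots,\BX_n$ be $P\times N$ matrices whose columns are independent copies of $x$, and put
\[
\BW_i:=\frac{\BX_i\BX_i^*}{N},\qquad
\Ave:=\frac1n\sum_{i=1}^n\BW_i,\qquad
\Har:=n\bigg(\sum_{i=1}^n\BW_i^{-1}\bigg)^{-1}.
\]
The harmonic mean $\Har$ satisfies the formula of Anderson and Duffin \cite{AD69},
\begin{equation}\label{eq:var}
u^*\Har u=\min\bigg\{\frac1n\sum_{i=1}^n u_i^*\BW_iu_i\;:\;\frac1n\sum_{i=1}^nu_i=u\bigg\},
\end{equation}
which we take as the definition when some $\BW_i$ is singular. The formula shows that $\Har$ is monotone in each $\BW_i$ for the positive semidefinite order, that it commutes with congruences, and that $\Har\preceq\Ave$.

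We keep $n$ fixed and let $P/N\to\gamma\in(0,1)$. For Gaussian $x$ it is classical that $\|\Ave-\Id\|\to\gamma/n+2\sqrt{\gamma/n}$; see \cite{BS10}. Lodhia \cite[Theorem 2.1]{Lo19} proved, for complex Gaussian $x$ and $P/N=\gamma+O(P^{-2})$, that the limiting spectral measure of $\Har$ has support $[e_-,e_+]$ and that $\|\Har-\Id\|\to1-e_-$ almost surely, where
\[
e_\pm=\bigg(\sqrt{1-\gamma+\frac\gamma n}\pm\sqrt{\frac\gamma n}\bigg)^2 .
\]
Hence the \emph{gain} $\|\Ave-\Id\|-\|\Har-\Id\|$ converges to
\begin{equation}\label{eq:gain}
\Delta_n(\gamma):=2\sqrt{\frac\gamma n}\bigg(1-\sqrt{1-\gamma+\frac\gamma n}\bigg)-\frac{(n-3)\gamma}{n},
\end{equation}
which is positive for small $n$. Lodhia, Levin and Levina \cite{LLL22} extended this to real Gaussian vectors and showed that two groups are the best way to split a given sample into equal parts. An extension to i.i.d.\ subgaussian coordinates is proposed in \cite{Lo19}.

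All of these models obey the Mar\v{c}enko--Pastur law, and the comparison is made between two explicit limits. For a general isotropic vector no such limits are available. The spectral measure need not converge, and the extreme eigenvalues may remain random. We ask how small the gain can be in this generality, and whether another distribution or another matrix mean can improve on the error found in \cite{Lo19}.

We show that the Gaussian case is extremal for both questions. If $\Delta_n(\gamma)\geq0$ and the marginals of $x$ have bounded moments of some order $p>8$, the gain is asymptotically at least $\Delta_n(\gamma)$. For $n=2$, under uniform integrability and a variance condition that reduces to $\gamma<1$ for Gaussian vectors, the harmonic mean is the best matrix mean, and its error is smallest for Gaussian data. We are not aware of an earlier proof of this optimality, even for Wishart matrices.

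Here is a heuristic explanation. The spectrum of $\Ave-\Id$ is skewed to the right, by an amount governed by a third moment of $xx^*$. Passing to $\Har$ moves the spectrum to the left, by an amount governed by a second moment. Since $xx^*$ is positive with expectation $\Id$, a Cauchy--Schwarz inequality bounds the skew from below in terms of the shift, and Gaussian vectors give equality. So the shift is most likely to overshoot in the Gaussian case. In the proof, this becomes a fractional linear change of variables in a matrix fixed point inequality, controlled by Choi's inequality \cite{Ch74}.

The change of variables is our main contribution. To connect it with random matrices we adapt two known methods. One is the leave-one-out analysis of resolvents \cite{BS10}. The other is the barrier method of Batson, Spielman and Srivastava \cite{BSS12}, as randomized by Srivastava and Vershynin \cite{SV13}. We borrow the idea of regularity shifts from Chafa\"i and Tikhomirov \cite{CT18}, who obtained the Mar\v{c}enko--Pastur edges under tail bounds for all projections of $x$. Describing a spectral edge by a matrix inequality goes back to Lehner \cite{Le99}; see \cite{BBvH23} for its use in matrix concentration and \cite{WLZ26} for a barrier method built on a free model. That the lower edge needs much weaker hypotheses than the upper edge is a theme of \cite{SV13,KM15}.

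\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Scalars in matrix expressions stand for multiples of $\Id$, and matrix error terms are measured in operator norm. Throughout,
\[
k:=n-1,\qquad M:=nN.
\]
Limits are taken along a sequence of pairs $(P,N)$ tending to infinity, and the law of $x$ may vary along it. The statement $U\geq V-\op$ means that $\Prob(U<V-\epsilon)\to0$ for every $\epsilon>0$.

\section{Results and Outline}

Our assumptions for the first result concern only the one-dimensional marginals of $x$.

\begin{definition}[Matrix Model]\label{def:mom}
The integer $n\geq2$ is fixed, $P/N\to\gamma\in(0,1)$, and $x$ is a real or complex isotropic vector. For some $p>8$,
\begin{equation}\tag{M}\label{eq:M}
\sup_P\sup_{|v|=1}\E|v^*x|^p<\infty .
\end{equation}
\end{definition}

For $0\leq s\leq n^{-1/2}$ put $b=b(s):=\sqrt{1-ks^2}$, and define continuous functions on $[0,\infty)$ by
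\[
E_-(s):=\begin{cases}(b-s)^2,&s\leq n^{-1/2},\\0,&\text{otherwise},\end{cases}
\qquad
E_+(s):=\begin{cases}(b+s)^2,&s\leq(nk)^{-1/2},\\ n/k,&\text{otherwise}.\end{cases}
\]
We also put
\[
s_0:=\sqrt{\gamma/n},\qquad \hat s:=\big(\sqrt{\lmax(\Ave)}-1\big)_+ .
\]
Then $E_-(s_0)=e_-$, and $\hat s\to s_0$ for Gaussian data.

\begin{theorem}\label{thm:main}
Assume Definition~\ref{def:mom} and $\Delta_n(\gamma)\geq0$. Then
\[
\|\Ave-\Id\|-\|\Har-\Id\|\geq\Delta_n(\gamma)-\op .
\]
Moreover,
\begin{align}
\hat s&\geq s_0-\op,\label{eq:m1}\\
\lmin(\Har)&\geq E_-(\hat s)-\op,\label{eq:m2}\\
\lmax(\Har)&\leq E_+(\hat s)+\op.\label{eq:m3}
\end{align}
\end{theorem}

By \eqref{eq:gain}, Gaussian vectors attain the lower bound on the gain.

\begin{remark}\label{rem:range}
We have $\Delta_n(\gamma)=s_0\psi(s_0)$, where
\[
\psi(s):=2-2b-(k-2)s,\qquad s\psi(s)=(1+s)^2+E_-(s)-2\qquad(0\leq s\leq n^{-1/2}).
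\]
The function $\psi$ is strictly convex and $\psi(0)=0$, so $\psi(s)/s$ is increasing. For $s>0$ it is positive if $k\leq2$. It vanishes at $4/13$ if $k=3$ and at $2/5$ if $k=4$. If $k\geq5$, then $\psi(n^{-1/2})=2-k/\sqrt{k+1}<0$. Therefore $\Delta_n(\gamma)\geq0$ exactly when
\[
n\in\{2,3\},\qquad\text{or}\quad n=4,\ \gamma\geq\tfrac{64}{169},\qquad\text{or}\quad n=5,\ \gamma\geq\tfrac45 .
\]
\end{remark}

The corollary of \cite{Lo19} on general covariance matrices extends with the same constant.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $\BSigma$ be deterministic positive definite matrices with
\[
\limsup\|\BSigma\|\|\BSigma^{-1}\|<\frac{2s_0+s_0^2}{1-e_-}.
\]
Then $\|\BSigma^{1/2}\Har\BSigma^{1/2}-\BSigma\|<\|\BSigma^{1/2}\Ave\BSigma^{1/2}-\BSigma\|$ with probability tending to one.
\end{corollary}

\begin{proof}
For $s\leq(nk)^{-1/2}$ we have $E_-(s)+E_+(s)=2-2(k-1)s^2\leq2$. Beyond that point $E_+$ is constant and $E_-$ is non-increasing. So \eqref{eq:m2} and \eqref{eq:m3} give
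\begin{equation}\label{eq:normH}
\|\Har-\Id\|\leq1-E_-(\hat s)+\op ,
\end{equation}
while $\|\Ave-\Id\|\geq2\hat s+\hat s^2$. The ratio $(1-E_-(s))/(2s+s^2)$ equals $1-\psi(s)/(2+s)$ up to $n^{-1/2}$ and $1/(2s+s^2)$ afterwards. By Remark~\ref{rem:range} it is non-increasing on $[s_0,\infty)$. Now use \eqref{eq:m1} and, as in \cite{Lo19}, submultiplicativity of the norm.
\end{proof}

The other results need much less integrability.

\begin{definition}[Heavy-Tailed Matrix Model]\label{def:ui}
The assumptions are those of Definition~\ref{def:mom}, with \eqref{eq:M} replaced by
\begin{equation}\tag{U}\label{eq:U}
\omega(t):=\sup_P\sup_{|v|=1}\E\big(|v^*x|^2-t\big)_+\longrightarrow0\qquad(t\to\infty).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:ui}
Assume Definition~\ref{def:ui} and $\Delta_n(\gamma)\geq0$. Then \eqref{eq:m1} and \eqref{eq:m2} hold, and
\[
\|\Har-\Id\|\leq\|\Ave-\Id\|+\op .
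\]
\end{theorem}

When $\Delta_n(\gamma)<0$, Gaussian vectors violate this inequality. Thus Remark~\ref{rem:range} lists exactly the pairs $(n,\gamma)$ for which the harmonic mean is asymptotically no worse than the arithmetic mean for every distribution in Definition~\ref{def:ui}.

We turn to other means. Call a Hermitian matrix $\BB$ \emph{admissible} if $\BB\succeq T$ for every positive definite $T$ such that $T\preceq\BW_1$ and $T\preceq\BW_2$. For real data it is enough to require this for real $T$. If a map $\mathfrak m$ is monotone in each argument and $\mathfrak m(T,T)=T$, then $\mathfrak m(\BW_1,\BW_2)$ is admissible. This covers all Kubo--Ando means, and the symmetric Kubo--Ando means even satisfy $\mathfrak m(\BW_1,\BW_2)\succeq\Har$ \cite{KA80}. Below, $\BB$ may depend in any measurable way on the data and on their distribution.

\begin{theorem}\label{thm:two}
Assume Definition~\ref{def:ui} with $n=2$, and assume
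\begin{equation}\tag{V}\label{eq:V}
\limsup\frac1N\big\|\E\big[|x|^2xx^*\big]\big\|<1 .
\end{equation}
\begin{enumerate}
\item[(i)] We have
\[
\lmin(\Har)+\lmax(\Har)\geq2-\op,\qquad \lmax(\Har)\geq1+\sqrt{\gamma(2-\gamma)}-\op .
\]
\item[(ii)] Every $\BB\succeq\Har$ satisfies $\|\BB-\Id\|\geq\|\Har-\Id\|-\op$.
\item[(iii)] If $h$ is a constant with $\|\Har-\Id\|\geq h-\op$, then every admissible $\BB$ satisfies $\|\BB-\Id\|\geq h-\op$. In particular,
\[
\|\BB-\Id\|\geq\sqrt{\gamma(2-\gamma)}-\op .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For Gaussian vectors the left side of \eqref{eq:V} is $\gamma$, and $\BB=\Har$ attains the last bound. The harmonic mean is not optimal for Gaussian data when $n\geq3$. Indeed, then $e_-+e_+<2$ and $e_-<(1-s_0)^2$, so $(1-\theta)\Har+\theta\Ave$ is better for small $\theta>0$. The theorem makes no claim about estimators that are not admissible, such as shrinkage estimators.
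\end{remark}

\begin{remark}
The examples of Section~\ref{sec:examples} show that \eqref{eq:U} cannot be dropped from Theorem~\ref{thm:ui}, that the gain can vanish under \eqref{eq:U}, and that the constant $1$ in \eqref{eq:V} cannot be increased. We do not claim that the exponent $8$ in \eqref{eq:M} is optimal.
\end{remark}

\subsection*{Outline}
Section~\ref{sec:background} collects elementary tools. Section~\ref{sec:edges} relates the extreme eigenvalues of $\Har$ and $\Ave$ to a matrix fixed point inequality. Section~\ref{sec:compare} contains the change of variables and the proofs of Theorems~\ref{thm:main} and~\ref{thm:ui}. Section~\ref{sec:two} proves Theorem~\ref{thm:two}, and Section~\ref{sec:examples} gives the examples.

\section{Linearization and Positive Maps}\label{sec:background}

In this section and the next we assume \eqref{eq:U} and $P=O(N)$. We allow $n=1$, in which case $\Har=\BW_1$. Applied to the pooled sample, that case gives information about $\Ave$.

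List the columns of all the $\BX_i$ as $x_1,\ldots,x_M$. If $x_j$ belongs to $\BX_i$, let $a_j\in(\CC^P)^n$ have $i$th block $x_j/\sqrt N$ and all other blocks zero. Then
\[
\BW:=\BW_1\oplus\cdots\oplus\BW_n=\sum_{j=1}^Ma_ja_j^*.
\]
Let $Ju:=n^{-1/2}(u,\ldots,u)$ and $\Pi:=JJ^*$.

\begin{lemma}\label{lem:lin}
If $\BW\succeq z\Pi$, then $\Har\succeq z$. If $z\Pi-\BW$ has $P$ positive eigenvalues, then $\Har\preceq z$.
\end{lemma}

\begin{proof}
At a vector $(u_1,\ldots,u_n)$ with average $u$, the quadratic form of $z\Pi-\BW$ equals $nz|u|^2-\sum_iu_i^*\BW_iu_i$. The first claim follows from \eqref{eq:var}. A $P$-dimensional subspace on which this form is positive definite meets $\ker\Pi$ trivially. It therefore contains a vector with any prescribed average, and the second claim follows too.
\end{proof}

For $z>0$ and a positive definite matrix $C$ with $z-C$ invertible, define
\begin{equation}\label{eq:Yq}
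Y:=(z-C)^{-1}-kC^{-1},\qquad q(x):=\frac{x^*Yx}{M}.
\end{equation}
Write $\bar C:=C\oplus\cdots\oplus C$. The matrix $z\Pi-\bar C$ acts as $z-\bar C$ on the range of $\Pi$ and as $-\bar C$ on its kernel. So its inverse has diagonal blocks $Y/n$, and
\begin{equation}\label{eq:block}
a_j^*(z\Pi-\bar C)^{-1}a_j=q(x_j).
\end{equation}

For a scalar function $h$ let $\Phi(h):=\E[h(x)xx^*]$. Our arguments revolve around the equation
\begin{equation}\label{eq:fixed}
C=\Phi\Big(\frac1{1-q}\Big),
\end{equation}
which is what operator-valued free probability \cite{Sp98} predicts for $z\Pi-\BW$. We shall not need any theorem from that theory.

For every set $F$ and $t>0$,
\begin{equation}\label{eq:small}
\|\Phi(\mathbf 1_F)\|\leq\omega(t)+t\,\Prob(x\in F).
\end{equation}
Hence $\Phi(h)=o(1)$ whenever the functions $h$ are uniformly bounded and $h(x)\to0$ in probability. For $\alpha<1$ and $t\geq1$ put
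\[
f_\alpha(t):=\frac1{1-\alpha(1-1/t)}=\frac1{1-\alpha}\bigg(1-\frac{\alpha}{(1-\alpha)t+\alpha}\bigg).
\]

\begin{lemma}\label{lem:choi}
Let $x$ be isotropic. If $h$ lies between two positive constants, then $\Phi(1/h)\succeq\Phi(h)^{-1}$. If $c\geq1$ is bounded and $\alpha<1$, then
\[
\alpha\big(f_\alpha(\Phi(c))-\Phi(f_\alpha(c))\big)\succeq0 .
\]
\end{lemma}

\begin{proof}
The first claim is a case of Choi's inequality. It follows by taking a Schur complement in the positive semidefinite matrix $\E\big[\big(\begin{smallmatrix}h&1\\1&1/h\end{smallmatrix}\big)\otimes xx^*\big]$. For the second, apply it to $h=(1-\alpha)c+\alpha\geq1$.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $x$ be isotropic and $0<\delta<1/2$. For every large enough constant $L$ there is an isotropic function $\tilde x$ of $x$, with $|\tilde x|^2\leq2LN$, which has the following properties.
\begin{enumerate}
\item[(a)] It satisfies \eqref{eq:U}, and \eqref{eq:M} if $x$ does. The norm in \eqref{eq:V} grows by a factor of at most $(1-\delta)^{-2}$.
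\item[(b)] The ordered eigenvalues satisfy $\lambda_i(\tilde\Har)\leq\lambda_i(\Har)/(1-\delta)$. If $\max_j|x_j|^2\leq LN$, then also $\lambda_i(\tilde\Har)\geq\lambda_i(\Har)$. The same holds for $\Ave$ and each $\BW_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Markov's inequality and \eqref{eq:small}, the matrix $T:=\Phi(\mathbf 1\{|x|^2\leq LN\})$ satisfies $1-\delta\preceq T\preceq1$ for large $L$. Put $\tilde x:=T^{-1/2}x\,\mathbf 1\{|x|^2\leq LN\}$. Then (a) is immediate. For (b), monotonicity gives $T^{1/2}\tilde\Har T^{1/2}\preceq\Har$, with equality if no column is removed.
\end{proof}

Let $\cF_j$ be generated by $x_1,\ldots,x_j$, and write $\E_j$ for the conditional expectation given $\cF_j$. Under \eqref{eq:M} we put $r:=p/2>4$.

\begin{lemma}\label{lem:mart}
Let $\zeta_j$ be $\cF_j$-measurable with $|\zeta_j|\leq\nu_j\Upsilon_j$. Suppose that $\nu_j\in[0,\bar\nu]$ is $\cF_{j-1}$-measurable and that $\E_{j-1}(\Upsilon_j-t)_+\leq\omega(t)$ for all $t>0$. Put $V:=\sum_j\nu_j$ and $\Xi:=\max_m|\sum_{j\leq m}(\zeta_j-\E_{j-1}\zeta_j)|$. Then
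\[
\E\Xi\leq2t(\bar\nu\,\E V)^{1/2}+2\omega(t)\,\E V\qquad(t>0).
\]
If also $\E_{j-1}\Upsilon_j^r=O(1)$, then $\E\Xi^r=O(\bar\nu^{r/2}\,\E V^{r/2})$.
\end{lemma}

\begin{proof}
Write $\zeta_j$ as a term of modulus at most $t\nu_j$ plus a term of modulus at most $\nu_j(\Upsilon_j-t)_+$. Apply Doob's $L^2$ inequality to the first terms and the triangle inequality to the second. For the last claim, the Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bu73} bounds $\E\Xi^r$ by a constant times $\E(\sum_j\nu_j^2)^{r/2}+\E\sum_j\nu_j^r$, and $\sum_j\nu_j^2\leq\bar\nu V$.
\end{proof}

\section{Extreme Eigenvalues of the Harmonic Mean}\label{sec:edges}

We first show that an inequality in \eqref{eq:fixed} bounds an edge of the spectrum of $\Har$. The sign $\sigma$ selects the edge. Isotropy is not needed here.

\begin{lemma}\label{lem:barrier}
Fix $z>0$, $L\geq1$ and $\sigma\in\{-1,1\}$. Let $C$ be deterministic, with $L^{-1}\preceq C\preceq L$ and $\sigma(z-C)\succeq L^{-1}$, and define $q$ by \eqref{eq:Yq}. Suppose that $L^{-1}\leq1-q(x)\leq L$ almost surely, and that
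\[
\sigma(C-R)\succeq-o(1),\qquad\text{where } R:=\Phi\Big(\frac1{1-q}\Big).
\]
If $\sigma=-1$, then $\lmin(\Har)\geq z-\op$. If $\sigma=1$ and \eqref{eq:M} holds, then $\lmax(\Har)\leq z+\op$.
\end{lemma}

\begin{proof}
Replace $(z,C)$ by $(tz,tC)$, where $t=1+\sigma\epsilon'$ and $\epsilon'>0$ is small. This replaces $1/(1-q)$ by $t/(1-q+\sigma\epsilon')$. With $\ell:=L/(L+\sigma\epsilon')$, the new matrix $R'$ satisfies $\sigma R'\preceq\sigma t\ell R$, and so $\sigma(tC-R')\succeq t|1-\ell|C-o(1)$. Since $\epsilon'$ is arbitrary, we may assume, after enlarging $L$, that
\begin{equation}\label{eq:strict}
\sigma(C-R)\succeq4\epsilon
\end{equation}
for a constant $\epsilon>0$.

\emph{Step 1: the process.} Let $S_j:=\E[a_ja_j^*/(1-q(x_j))]$. Then $S_j\succeq0$, $\|S_j\|=O(1/M)$ and $\sum_jS_j=R\oplus\cdots\oplus R$. Let $K:=\sqrt M\log M$, and let $\delta<1/(2L)$ and $\rho$ be small positive constants. Starting from $Z_0:=\sigma(z\Pi-\bar C)$, define
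\begin{align*}
\hat Z_j&:=Z_{j-1}+\theta_j,&\theta_j&:=K^{-1}\mathbf 1\{\lmax(G_{j-1})>K\},\\
\tilde Z_j&:=\hat Z_j+T_j,&T_j&:=\sigma S_j+\epsilon/M,\\
Z_j&:=\tilde Z_j-\sigma\chi_ja_ja_j^*,&\chi_j&:=\mathbf 1\{a_j^*(\tilde G_j-G_0)a_j\leq\delta\}.
\end{align*}
Here $G_j,\hat G_j,\tilde G_j$ are the inverses of $Z_j,\hat Z_j,\tilde Z_j$. By \eqref{eq:block}, $a_j^*G_0a_j=\sigma q(x_j)$. Let $\tau$ be the first $j\leq M$ for which
\begin{equation}\label{eq:stop}
\theta_1+\cdots+\theta_j>\epsilon\qquad\text{or}\qquad\Prob(\chi_j=0\mid\cF_{j-1})>\rho,
\end{equation}
and let $\tau=\infty$ if there is none. We stop the construction after forming $\tilde Z_\tau$. The event $\{j<\tau\}$ belongs to $\cF_{j-1}$.

We claim that, for large $M$, all these matrices have the inertia of $Z_0$, that their inverses are $\succeq-1/\epsilon$, and that $\|\hat G_j\|,\|\tilde G_j\|\leq2K$. If $\sigma=-1$, then $Z_0$ is positive definite. If $\sigma=1$, then $Z_0$ has $P$ positive eigenvalues. In that case \eqref{eq:strict} shows that the compression to $\ker\Pi$ of every matrix in the construction is $\preceq-\epsilon$, so each has $kP$ eigenvalues that are at most $-\epsilon$.

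Now argue by induction. The positive eigenvalues of $Z_{j-1}$ become at least $1/K$ in $\hat Z_j$, and at least $1/(2K)$ in $\tilde Z_j$. If $\sigma=-1$, then $Z_j\succeq\tilde Z_j$. If $\sigma=1$ and $\chi_j=1$, then $a_j^*\tilde G_ja_j\leq q(x_j)+\delta<1$, so $\tilde Z_j-ta_ja_j^*$ is invertible for all $t\in[0,1]$. This proves the claim.

It follows that $\hat G_j\preceq G_{j-1}$. When $\theta_j>0$, an eigenvalue $\lambda>K$ of $G_{j-1}$ decreases by $\lambda^2/(K+\lambda)\geq K/2$. Therefore
\begin{equation}\label{eq:push}
\Tr\hat G_j\leq\Tr G_{j-1}-K^2\theta_j/2 .
\end{equation}

\emph{Step 2: the drift.} The resolvent identity and the Sherman--Morrison formula give
\begin{equation}\label{eq:res}
\hat G_j=\tilde G_j+\tilde G_j(T_j+T_j\hat G_jT_j)\tilde G_j,\qquad G_j=\tilde G_j+\tilde G_jU_j\tilde G_j,
\end{equation}
where $U_j:=\sigma\chi_ja_ja_j^*/(1-\sigma a_j^*\tilde G_ja_j)$. When $\chi_j=1$ the denominator is at least $1/(2L)$. Since $t\mapsto\sigma/(1-\sigma t)$ is increasing where its denominator is positive,
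\[
U_j\preceq\Big(\frac{\sigma}{1-q(x_j)}+2L^2\delta+L(1-\chi_j)\Big)a_ja_j^* .
\]
By \eqref{eq:small} we can fix $\delta$ and $\rho$ so that $\E_{j-1}U_j\preceq\sigma S_j+\epsilon/(4M)$ on $\{j<\tau\}$. Also $\|T_j\hat G_jT_j\|=O(K/M^2)=o(1/M)$. Thus on $\{j<\tau\}$,
\begin{equation}\label{eq:drift}
G_j\preceq\hat G_j-\frac{\epsilon}{2M}\tilde G_j^2+\tilde G_j(U_j-\E_{j-1}U_j)\tilde G_j .
\end{equation}
Take traces and expectations, and use \eqref{eq:push}:
\[
\frac{K^2}2\,\E\sum_{j<\tau}\theta_j\leq\Tr G_0+\frac{nP}\epsilon=O(M).
\]
Hence the process stops for the first reason in \eqref{eq:stop} with probability $o(1)$.

\emph{Step 3: a fixed direction.} For a unit vector $v$ let
\[
\xi(v):=\max_{j\leq\min(\tau,M)}\big(v^*(\tilde G_j-G_0)v\big)_+ .
\]
We show that, uniformly in $v$,
\begin{equation}\label{eq:xi}
\E\min(\xi(v),1)=o(1),\qquad\text{and under \eqref{eq:M},}\quad\E\min(\xi(v),1)^r=o(1/M).
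\end{equation}
Put $g_j:=v^*G_jv$ and $\nu_j:=2Ln|\tilde G_jv|^2/M$. By \eqref{eq:res}, $v^*\tilde G_jv\leq g_{j-1}+O(\nu_j)$. By Step 1, $\tilde G_j^2\preceq2K(\tilde G_j+2/\epsilon)$. So if $g_{j-1}\leq g_0+1$, then $M\nu_j=O(K)(1+\nu_j)$, which gives $\nu_j\leq\bar\nu$ for a deterministic $\bar\nu=O(K/M)$.

Call $j$ active if $j<\tau$ and $g_0,\ldots,g_{j-1}\leq g_0+1$. This event belongs to $\cF_{j-1}$. For active $j$ put $\zeta_j:=v^*\tilde G_jU_j\tilde G_jv$. Then $|\zeta_j|\leq\nu_j|w_j^*x_j|^2$ for an $\cF_{j-1}$-measurable unit vector $w_j$. Define $V$ and $\Xi$ as in Lemma~\ref{lem:mart}, using only the active indices. For active $m$, \eqref{eq:drift} yields
\[
-\frac1\epsilon\leq g_m\leq g_0-\frac{\epsilon}{4Ln}\sum_{j\leq m}\nu_j+\sum_{j\leq m}(\zeta_j-\E_{j-1}\zeta_j).
\]
This shows that $\E V=O(1)$ and $V=O(1+\Xi)$. It also shows that on $\{\Xi\leq1\}$ every $j<\tau$ is active and $\xi(v)\leq\Xi+O(\bar\nu)$.

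Lemma~\ref{lem:mart} now gives $\E\Xi\to0$. Under \eqref{eq:M} it gives $\E\Xi^r=O(\bar\nu^{r/2})(1+\E\Xi^r)$, where $\E\Xi^r$ is finite. So $\E\Xi^r=O(\bar\nu^{r/2})$, which is $o(1/M)$ because $r>4$. This proves \eqref{eq:xi}.

\emph{Step 4: conclusion.} Let $a'_1,\ldots,a'_n$ be independent of the data, with $a'_i$ distributed as the vectors $a_j$ of the $i$th group. Put
\[
\pi:=\sum_{i=1}^n\Prob\big(a_i'\neq0,\ |a'_i|^2\,\xi(a'_i/|a'_i|)>\delta\big).
\]
Since $\E|a'_i|^2=O(1)$, \eqref{eq:xi} gives $\pi\to0$. Under \eqref{eq:M}, Minkowski's inequality gives $\E|a'_i|^{2r}=O(1)$, and then $\pi=o(1/M)$ by Markov's inequality.

Conditioning on the data shows that the process stops for the second reason in \eqref{eq:stop} with probability at most $\pi/\rho$. So $\Prob(\tau=\infty)\to1$. Since $a_j$ is independent of $\cF_{j-1}$, we also have $\Prob(j<\tau,\chi_j=0)\leq\pi$. Under \eqref{eq:M}, therefore, all $\chi_j$ equal $1$ with probability tending to one.

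If $\sigma=-1$ and $\tau=\infty$, then \eqref{eq:strict} gives $\BW-z\Pi\succeq Z_M\succeq0$. If $\sigma=1$, $\tau=\infty$ and all $\chi_j=1$, it gives $z\Pi-\BW\succeq Z_M$, and $Z_M$ has $P$ positive eigenvalues. Lemma~\ref{lem:lin} completes the proof.
\end{proof}

Conversely, an upper bound on the spectrum that holds with non-vanishing probability produces an approximate solution of \eqref{eq:fixed}.

\begin{lemma}\label{lem:solution}
Let $n\in\{1,2\}$, and let $x$ be isotropic with $|x|^2=O(N)$ almost surely. Fix $z,\kappa>0$. Let $\cE$ be the event $\{\lmax(\Har)\leq z-\kappa\}$, intersected with $\{\BW\succeq\kappa\}$ if $n=2$. Suppose that $\Prob(\cE)\geq\kappa$ for all $P$. Then, for large $P$, there are functions $c$, lying between two positive constants, with the following properties.
\begin{enumerate}
\item[(a)] The matrix $C:=\Phi(c)$ satisfies $C\preceq z-\kappa'$ for a constant $\kappa'>0$.
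\item[(b)] With $q$ as in \eqref{eq:Yq}, $q(x)-(1-1/c(x))\to0$ in probability.
\item[(c)] If $n=1$, then $c\geq1$.
\item[(d)] Under \eqref{eq:M}, $\Prob(\cE\cap\{\max_jq(x_j)>1\})\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\cE$ the matrix $G:=(z\Pi-\BW)^{-1}$ exists, has bounded norm, and satisfies
\begin{equation}\label{eq:onE}
J^*GJ=(z-\Har)^{-1}\succeq1/z,\qquad0\leq1+a_j^*Ga_j\leq B
\end{equation}
for a constant $B\geq1$. This is clear for $n=1$. For $n=2$ it follows from $J^*\BW^{-1}J=\Har^{-1}$, from $a_j^*\BW^{-1}a_j\leq1$, and from the Woodbury formula
\[
G=-\BW^{-1}+\BW^{-1}J(\Har^{-1}-z^{-1})^{-1}J^*\BW^{-1}.
\]
Let $\Gamma:=\E[G\mid\cE]$. By symmetry its diagonal blocks coincide. So $a_j^*\Gamma a_j=\bar q(x_j)$ for a bounded real function $\bar q$ that does not depend on $j$.

Fix a small $\eta>0$. Constants in $O(\cdot)$ will not depend on $\eta$, while $o(1)$ refers to fixed $\eta$. Let $G_\eta:=(z\Pi+\mathrm i\eta-\BW)^{-1}$, and let $G^{(j)}$ be the same matrix with $a_j$ omitted. Then
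\[
G_\eta-G^{(j)}=\beta_jG^{(j)}a_ja_j^*G^{(j)},\qquad
\beta_j:=\frac1{1-a_j^*G^{(j)}a_j}=1+a_j^*G_\eta a_j=O(1/\eta).
\]
For unit vectors $v,w$, it follows that
\[
|v^*(G_\eta-G^{(j)})w|\leq O(\eta^{-3}M^{-1})\big(|u_1^*x_j|^2+|u_2^*x_j|^2\big),
\]
where $u_1,u_2$ are unit vectors independent of $x_j$. By Jensen's inequality, Lemma~\ref{lem:mart} applies to $\zeta_j=\E_j[v^*(G_\eta-G^{(j)})w]$ with $\nu_j=O(\eta^{-3}M^{-1})$. The resulting martingale ends at $v^*(G_\eta-\E G_\eta)w$. Thus, uniformly in $v,w,j$,
\[
\E|v^*(G_\eta-\E G_\eta)w|+\E|v^*(G^{(j)}-\E G_\eta)w|=o(1),
\]
and under \eqref{eq:M} the corresponding $r$th moments are $o(1/M)$. Since $G_\eta=G+O(\eta)$ on $\cE$ and $\Prob(\cE)\geq\kappa$, we obtain
\begin{equation}\label{eq:Gamma}
\E G_\eta=\Gamma+O(\eta)+o(1),\qquad\E G^{(j)}=\Gamma+O(\eta)+o(1).
\end{equation}

Let $\Omega_j$ be the event $|a_j^*(G^{(j)}-\E G_\eta)a_j|\leq\eta$. As $a_j$ is bounded and independent of $G^{(j)}$, the complement of $\Omega_j$ has probability $o(1)$, and $o(1/M)$ under \eqref{eq:M}. For large $P$,
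\begin{equation}\label{eq:beta}
1/\beta_j=1-\bar q(x_j)+O(\eta)\qquad\text{on }\Omega_j .
\end{equation}
On $\cE\cap\Omega_j$ this gives $(1+a_j^*Ga_j)(1-\bar q(x_j))=1+O(\eta)$. So, by \eqref{eq:onE},
\begin{equation}\label{eq:away}
1-\bar q(x_j)\geq1/(2B)\qquad\text{on }\cE\cap\Omega_j .
\end{equation}
On $\cE$, the fraction of indices with $1-\bar q(x_j)<1/(2B)$ therefore tends to zero in probability. This fraction has variance at most $1/M$, and $\Prob(\cE)\geq\kappa$. Hence its mean $\Prob(1-\bar q(x)<1/(2B))$ tends to zero. Define
\[
c:=1/\max\{1-\bar q,\,1/(2B)\}.
\]
By \eqref{eq:beta}, $\beta_j=c(x_j)+O(\eta)$ with probability $1-o(1)$.

Now take expectations in the identity
\[
(z\Pi+\mathrm i\eta)G_\eta-\Id=\sum_j\beta_ja_ja_j^*G^{(j)},
\]
tested against unit vectors $v,w$, and replace $\beta_j$ by $c(x_j)$. The exceptional events contribute $o(1)$, because the variables $M|v^*a_j||a_j^*G^{(j)}w|$ are uniformly integrable for fixed $\eta$. The remaining error is $O(\eta)\max_j(\E|G^{(j)}w|^2)^{1/2}$. Since $\Gamma$ is Hermitian, \eqref{eq:Gamma} gives
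\[
\E|G^{(j)}w|^2=-\eta^{-1}\operatorname{Im}\big(w^*\E G^{(j)}w\big)=O(1)+o(1).
\]
Using independence and \eqref{eq:Gamma} once more, we get $(z\Pi-\bar C)\Gamma=\Id+O(\eta)+o(1)$. The left side does not depend on $\eta$, so the error is $o(1)$, and
\[
(z\Pi-\bar C)^{-1}=\Gamma+o(1).
\]
Compressing by $J$ and using \eqref{eq:onE} shows that $(z-C)^{-1}$ is positive definite and bounded, which is (a). By \eqref{eq:block}, $q=\bar q+o(1)$ uniformly. This gives (b), and with \eqref{eq:away} it gives (d). If $n=1$, then $\Gamma\succeq0$, which gives (c).
\end{proof}

Such a solution cannot exist below the Gaussian edge.

\begin{lemma}\label{lem:trace}
Let $x$ be isotropic with $|x|^2=O(N)$. Suppose that uniformly bounded functions $c\geq1$ satisfy (a) and (b) of Lemma~\ref{lem:solution}. Suppose also that $kz<n$ and $z=(b+s)^2$, where $s>0$ and $b=\sqrt{1-ks^2}$. Then $\limsup P/M\leq s^2$.
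\end{lemma}

\begin{proof}
The eigenvalues $t$ of $C$ lie in $[1,z)$, and those of $Y$ are $(nt-kz)/(t(z-t))>0$. For $0<\delta<1$ let $\phi(t):=t/(t-1+\delta)=1+(1-\delta)/(t-1+\delta)$. Lemma~\ref{lem:choi} gives $\phi(C)\preceq\Phi(\phi(c))$. Since $(1-1/c)\phi(c)\leq1$,
\[
M^{-1}\Tr\big(Y\phi(C)\big)\leq\E\big[q(x)\phi(c(x))\big]\leq1+o(1).
\]
The reciprocals of the eigenvalues of $Y\phi(C)$ are $(z-t)(t-1+\delta)/(nt-kz)$. They are at most $s^2+\delta z/(n-kz)$, because
\[
s^2(nt-kz)-(z-t)(t-1)=\big(t-b(b+s)\big)^2\geq0 .
\]
Thus $\limsup P/M\leq s^2+\delta z/(n-kz)$, and we let $\delta\to0$.
\end{proof}

\section{Comparison with the Arithmetic Mean}\label{sec:compare}

From now on $n\geq2$. The proof of Theorem~\ref{thm:main} has three steps.
\begin{enumerate}
\item A bound on $\lmax(\Ave)$ gives an approximate solution $C$ of \eqref{eq:fixed} for the pooled sample.
\item For suitable $\alpha$, the matrix $f_\alpha(C)$ satisfies \eqref{eq:fixed} for $n$ groups, with an inequality in place of equality.
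\item Lemma~\ref{lem:barrier} turns this inequality into a bound on an edge of $\Har$.
\end{enumerate}
The second step rests on Lemma~\ref{lem:choi} and the following scalar inequality.

\begin{lemma}\label{lem:scalar}
Let either $\sigma=1$ and $0<s<(nk)^{-1/2}$, or $\sigma=-1$, $0<s<n^{-1/2}$ and $\psi(s)\geq0$. Put
\[
z:=(b+\sigma s)^2,\qquad\alpha:=\frac{(1+s)(\sigma b-ks)}{b(b+\sigma s)} .
\]
Then $\alpha<1$ and $\sigma\alpha>0$. For $1\leq t<(1+s)^2$ we have $\sigma(z-f_\alpha(t))>0$ and
\[
\sigma\bigg(\frac1{z-f_\alpha(t)}-\frac k{f_\alpha(t)}\bigg)\leq\frac{\sigma\alpha}{(1+s)^2-t}.
\]
\end{lemma}

\begin{proof}
We have $b>ks$ if $\sigma=1$ and $b>s$ if $\sigma=-1$, so $\sigma\alpha>0$. The identity $b(b+\sigma s)=1+s(\sigma b-ks)$ and the bound $\sigma b-ks<1$ give $\alpha<1$.

Put $u:=1-1/t$, which ranges over $[0,u_1)$ with $u_1:=1-(1+s)^{-2}$. Put $w:=1-\alpha u=1/f_\alpha(t)$, and define
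\[
N_A:=1-u,\quad D_A:=(1+s)^2(1-u)-1,\quad N_H:=w(n-kzw),\quad D_H:=zw-1 .
\]
On $[0,u_1)$ we have $D_A>0$. We must show that $\sigma D_H>0$ and $\sigma N_H/D_H\leq\sigma\alpha N_A/D_A$ there.

Let $\mu:=(b-\sigma ks)^2=n-kz$ and $Q:=(s-(1+s)u)^2$. Expanding gives
\begin{gather*}
s^2N_A-uD_A=Q,\qquad s^2N_H-\alpha uD_H=\big(1-b(b+\sigma s)w\big)^2=\mu Q,\\
N_H-\mu N_A=u\Lambda,\qquad\text{where }\Lambda:=\mu(1-\alpha)+kz\alpha w .
\end{gather*}
Multiply the first identity by $N_H$ and the second by $N_A$, subtract, and divide by $u$. We obtain the polynomial identity
\begin{equation}\label{eq:factor}
\alpha N_AD_H-N_HD_A=Q\Lambda .
\end{equation}
Both $\Lambda$ and $\alpha D_H$ are strictly decreasing affine functions of $u$. At $u_1$ we have $D_A=0$ and $N_A,Q>0$, so they have the same sign there. If they are non-negative at $u_1$, then both are positive on $[0,u_1)$, and dividing \eqref{eq:factor} by $D_AD_H$ proves the lemma.

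If $\sigma=1$, then $0<\alpha<1$, so $\Lambda(u_1)>0$. If $\sigma=-1$, we need $D_H(u_1)\leq0$, that is, $z|\alpha|u_1\leq1-z$. Since $1-z=s\big((b-s)+(b+ks)\big)$, this reads
\[
\frac{2+s}{1+s}\leq\frac b{b-s}+\frac b{b+ks},
\qquad\text{or equivalently}\qquad
\frac k{b+ks}\leq\frac1{b-s}+\frac1{1+s}.
\]
For $k\leq2$, the left side of the last inequality is at most $2$, since $b+ks\geq b^2+ks^2=1$, and the right side is at least $4/(1+b)\geq2$. For $k\geq3$, Remark~\ref{rem:range} leaves only the cases $k=3$, $s\geq4/13$, $b\leq11/13$ and $k=4$, $s\geq2/5$, $b\leq3/5$. In both cases $(k-1)b\leq2ks$, which means that $k/(b+ks)\leq1/(b-s)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ui}]
For fixed $s,\epsilon>0$ let $\cE:=\{\lmax(\Ave)\leq(1+s)^2-\epsilon\}$. We claim that the following events have probability tending to zero:
\begin{enumerate}
\item[(I)] $\cE$, if $s<s_0$;
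\item[(II)] $\cE\cap\{\lmin(\Har)<E_-(s)-\epsilon\}$, if $s_0\leq s<n^{-1/2}$;
\item[(III)] $\cE\cap\{\lmax(\Har)>E_+(s)+\epsilon\}$, if $s<(nk)^{-1/2}$ and \eqref{eq:M} holds.
\end{enumerate}
Suppose that one of them has probability bounded below along a subsequence, and restrict to that subsequence. On $\cE$ all columns satisfy $|x_j|^2\leq(1+s)^2M$. So, by Lemma~\ref{lem:trunc}, we may assume $|x|^2=O(N)$ at the price of halving $\epsilon$.

Apply Lemma~\ref{lem:solution} to the pooled sample, viewed as one group of size $M$. It gives bounded functions $c\geq1$ such that $C:=\Phi(c)\preceq(1+s)^2-\kappa'$ and
\begin{equation}\label{eq:qA}
q_A(x):=\frac{x^*\big((1+s)^2-C\big)^{-1}x}{M}=1-\frac1{c(x)}+\op .
\end{equation}
Lemma~\ref{lem:trace}, for one group, gives $\gamma/n\leq s^2$. This is a contradiction in case (I).

In case (II) take $\sigma=-1$, and note that $\psi(s)\geq0$ by Remark~\ref{rem:range}. In case (III) take $\sigma=1$. Let $z$ and $\alpha$ be as in Lemma~\ref{lem:scalar}, and let $q_H$ be the function \eqref{eq:Yq} for the pair $(z,f_\alpha(C))$ and $n$ groups. The spectrum of $C$ lies in a fixed compact subset of $[1,(1+s)^2)$. Hence Lemma~\ref{lem:scalar} shows that $\sigma(z-f_\alpha(C))$ is uniformly positive definite, that $q_H$ is bounded, and that $\sigma q_H\leq\sigma\alpha q_A$.

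In case (II) we have $\alpha q_A\leq q_H\leq0$. By \eqref{eq:qA} and Lemma~\ref{lem:choi},
\begin{equation}\label{eq:reflect}
\Phi\Big(\frac1{1-q_H}\Big)\succeq\Phi\Big(\frac1{1-\alpha q_A}\Big)=\Phi(f_\alpha(c))+o(1)\succeq f_\alpha(C)-o(1).
\end{equation}
Lemma~\ref{lem:barrier} gives $\lmin(\Har)\geq E_-(s)-\op$, a contradiction.

In case (III) let $x':=x\,\mathbf 1\{q_A(x)\leq1\}$. Then $q_H(x')\leq\alpha<1$, and
\[
\E\frac{x'x'^*}{1-q_H(x')}\preceq\Phi\Big(\frac1{1-\alpha\min(q_A,1)}\Big)=\Phi(f_\alpha(c))+o(1)\preceq f_\alpha(C)+o(1).
\]
By Lemma~\ref{lem:barrier}, the harmonic mean $\Har'$ formed from the vectors $x_j'$ satisfies $\lmax(\Har')\leq E_+(s)+\op$. By Lemma~\ref{lem:solution}(d), $\Prob(\cE\cap\{\Har'\neq\Har\})\to0$. This is again a contradiction, and the claim is proved.

For $s\geq n^{-1/2}$, the event in (II) is empty. For $s\geq(nk)^{-1/2}$, the conclusion of (III) follows from Lemma~\ref{lem:barrier} with $z=n/k$ and $C=\Id$, for which $q=0$. The functions $E_\pm$ are continuous and eventually constant. Applying these statements on a fine finite grid of values of $s$ proves \eqref{eq:m1} and \eqref{eq:m2} under \eqref{eq:U}, and \eqref{eq:m3} under \eqref{eq:M}.

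By Remark~\ref{rem:range}, the continuous function $(1+s)^2+E_-(s)-2$ is non-decreasing on $[s_0,\infty)$. So \eqref{eq:m1} gives
\[
\|\Ave-\Id\|-\big(1-E_-(\hat s)\big)\geq(1+\hat s)^2+E_-(\hat s)-2\geq\Delta_n(\gamma)-\op .
\]
Under \eqref{eq:M}, this and \eqref{eq:normH} prove Theorem~\ref{thm:main}. Under \eqref{eq:U}, this and \eqref{eq:m2} give $1-\lmin(\Har)\leq\|\Ave-\Id\|+\op$. Since $\Har\preceq\Ave$, also $\lmax(\Har)-1\leq\|\Ave-\Id\|$, and Theorem~\ref{thm:ui} follows.
\end{proof}

\section{Means of Two Matrices}\label{sec:two}

When $n=2$, the change of variables can be applied to the upper edge of $\Har$ itself, and it reflects that edge about the point $1$. Throughout this section we assume the hypotheses of Theorem~\ref{thm:two}, and we fix $\bar\gamma<1$ such that $\Phi(|x|^2)\preceq\bar\gamma N$ for large $P$. The truncation in Lemma~\ref{lem:trunc} increases $\bar\gamma$ by an arbitrarily small amount.

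We first note that, with $s=\sqrt{\bar\gamma}$,
\begin{equation}\label{eq:Wlow}
\lmin(\BW_i)\geq(1-s)^2-\op .
\end{equation}
Indeed, after truncation we apply Lemma~\ref{lem:barrier} to the single group $\BX_i$, with $z=(1-s)^2$ and $C=1-s$. Here $1-q(x)=1+|x|^2/(Ns(1-s))$, so Lemma~\ref{lem:choi} gives $\Phi(1/(1-q))\succeq\Phi(1-q)^{-1}\succeq1-s$, as required.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(i) Fix $z\in(1,2)$ and $\epsilon>0$. Suppose that $\Prob(\lmax(\Har)\leq z-\epsilon)$ is bounded below along a subsequence. We show that then
\begin{equation}\label{eq:goal}
z\geq1+\sqrt{\gamma(2-\gamma)}\qquad\text{and}\qquad\lmin(\Har)\geq2-z-\op
\end{equation}
along that subsequence. Since $\Har\succeq0$, a finite grid of values of $z$ then gives (i), as in the previous section.

By Lemma~\ref{lem:trunc} we may assume $|x|^2=O(N)$. By \eqref{eq:Wlow}, Lemma~\ref{lem:solution} applies and gives $c$, $C$, $Y$ and $q$. Let $m:=\max(0,-\lmin(Y))$. By Lemma~\ref{lem:choi},
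\[
C^{-1}\preceq\Phi(1/c)=\Phi(1-q)+o(1)\preceq1+m\bar\gamma/2+o(1).
\]
Since $1/(2-t)+1/t\geq2$ on $(0,2)$, it follows that
\[
Y\succeq(2-C)^{-1}-C^{-1}\succeq2-2C^{-1}\succeq-m\bar\gamma-o(1).
\]
As $\bar\gamma<1$, we get $m=o(1)$, and hence $q\geq-o(1)$ uniformly. Replacing $c$ by $\max(c,1)$ therefore changes $C$ and $Y$ by $o(1)$, and preserves (a) and (b) of Lemma~\ref{lem:solution}. So we may assume $c\geq1$.

Write $z=1+2s\sqrt{1-s^2}$ with $0<s<2^{-1/2}$. Lemma~\ref{lem:trace} gives $s^2\geq\gamma/2$, which is the first half of \eqref{eq:goal}. For the second half take $\alpha:=-z/(2-z)$, so that $f_\alpha(t)=(2-z)t/(2t-z)$. For $1\leq t<z$ we have $f_\alpha(t)>2-z$ and
\[
\frac1{2-z-f_\alpha(t)}-\frac1{f_\alpha(t)}=-\frac{z(2t-z)}{(2-z)\,t\,(z-t)}=\alpha\Big(\frac1{z-t}-\frac1t\Big).
\]
So the function \eqref{eq:Yq} for the pair $(2-z,f_\alpha(C))$ is exactly $\alpha q\leq0$. As in \eqref{eq:reflect}, $\Phi(1/(1-\alpha q))\succeq f_\alpha(C)-o(1)$. Lemma~\ref{lem:barrier} completes the proof of \eqref{eq:goal}.

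(ii) By (i),
\begin{equation}\label{eq:top}
\lmax(\Har)-1\geq\|\Har-\Id\|-\op ,
\end{equation}
and $\BB\succeq\Har$ implies $\lmax(\BB)\geq\lmax(\Har)$.

(iii) By \eqref{eq:top}, $\lmax(\Har)\geq1+h-\op$. Suppose that, for some $0<t<1+h$, the probability of $\{\lmax(\BB)\leq t\}$ is bounded below along a subsequence. By \eqref{eq:Wlow}, $\BW\succeq\kappa$ with probability tending to one, for a constant $\kappa>0$.

Suppose that both events occur. For a unit vector $v$, the matrix $vv^*/\max_iv^*\BW_i^{-1}v$ lies below $\BW_1$ and $\BW_2$. Taking convex combinations with $\kappa\Id$ shows that it is a limit of positive definite common lower bounds, so it lies below $\BB$. Hence $\max_iv^*\BW_i^{-1}v\geq1/t$ for all unit $v$. Yuan's lemma \cite{Yu90} states that if the maximum of two real quadratic forms is everywhere non-negative, then some convex combination of them is non-negative. Thus $w\BW_1^{-1}+(1-w)\BW_2^{-1}\succeq1/t$ for some random $w\in[0,1]$.

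Fix $t'\in(t,1+h)$. Round $w$ to a finite grid and pass to a further subsequence. We obtain constants $w\in[0,1]$ and $\epsilon,\kappa'>0$ such that the event
\[
\mathcal D_w:=\big\{w(\BW_1+\epsilon)^{-1}+(1-w)(\BW_2+\epsilon)^{-1}\succeq1/t'\big\}
\]
has probability at least $\kappa'$. By symmetry, so does $\mathcal D_{1-w}$. Both events are preserved when columns are deleted and the normalization $1/N$ is kept.

To make them occur together, extend each group to an infinite i.i.d.\ sequence and keep its first $N_i$ columns. Here $N_1,N_2$ are independent Poisson variables with mean $N-N^{3/5}$, independent of the data. The retained columns form a Poisson process on $\{1,2\}\times\CC^P$, and decreasing events of a Poisson process are positively correlated \cite[Theorem 20.4]{LP17}. With probability tending to one, both $N_i$ lie between $N':=\lceil N-2N^{3/5}\rceil$ and $N$. Let $\BW_i'$ be the contribution to $\BW_i$ of its first $N'$ columns. Then both events hold for $(\BW_1',\BW_2')$ with probability at least $\kappa'^2-o(1)$. Averaging them gives
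\begin{equation}\label{eq:both}
\tfrac12(\BW_1'+\epsilon)^{-1}+\tfrac12(\BW_2'+\epsilon)^{-1}\succeq1/t'
\end{equation}
with at least that probability.

It remains to restore the deleted columns. Let $D_i:=\BW_i-\BW_i'$. Since $\E|x|^4\leq NP$,
\[
\E\Tr D_i^2\leq N^{-2}\big((N-N')NP+(N-N')^2P\big)=O(N^{3/5}).
\]
So $\|D_i\|=O_\Prob(N^{3/10})$. Let $u$ be a top unit eigenvector of $\Har$, chosen as a measurable function of $(\BW_1,\BW_2)$. On $\{\BW\succeq\kappa\}$ put $y_i:=\BW_i^{-1}u$. The columns of each group are exchangeable given $(\BW_1,\BW_2)$, so
\[
\E[y_i^*D_iy_i\mid\BW_1,\BW_2]=\frac{N-N'}N\,u^*\BW_i^{-1}u=O(N^{-2/5}).
\]
Hence $|D_iy_i|^2\leq\|D_i\|\,y_i^*D_iy_i=O_\Prob(N^{-1/10})$. Writing $u=\BW_i'y_i+D_iy_i$, we find
\[
|(\BW_i'+\epsilon)^{-1/2}u|\leq(y_i^*\BW_i'y_i)^{1/2}+\epsilon^{-1/2}|D_iy_i|\leq(u^*\BW_i^{-1}u)^{1/2}+\op .
\]
So the quadratic form of the left side of \eqref{eq:both} at $u$ is at most $1/\lmax(\Har)+\op$, and therefore at most $1/(1+h)+\op$. This contradicts \eqref{eq:both}. Thus $\lmax(\BB)\geq1+h-\op$. By (i), we may always take $h=\sqrt{\gamma(2-\gamma)}$.
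\end{proof}

\section{Examples}\label{sec:examples}

The following examples show the role of each hypothesis. We write $g$ and $g'$ for standard complex Gaussian vectors.

\begin{example}[Without uniform integrability the harmonic mean can lose]
Take $P/N=\gamma+O(P^{-2})$. Let $x=\xi g$, where $\xi$ is independent of $g$, equals $1/2$ with probability $1-N^{-2}$, and otherwise takes the positive value that makes $\E\xi^2=1$. With probability tending to one, $\Ave$ and $\Har$ are their Gaussian versions divided by $4$. Since $(1+s_0)^2<4$, both then have spectrum below $1$. As $e_-<(1-s_0)^2$, the gain tends in probability to $(e_--(1-s_0)^2)/4<0$, for every $n\geq2$.
\end{example}

\begin{example}[Under \eqref{eq:U} the gain can vanish]
Let $d:=\lfloor\sqrt N\rfloor$ and $\mu:=d^{-2/(2n+1)}$. Write $\CC^P=\CC^{P-d}\oplus\CC^d$, and let $v_1,\ldots,v_d$ be the standard basis of $\CC^d$. Let $x=(\sqrt2g,0)$ with probability $1/2$, and let $x=(0,2\sqrt Nv_l)$ with probability $\mu/N$ for each $l$. Otherwise let $x=(0,\rho g')$, where $\rho^2(1/2-d\mu/N)=1-4\mu$. This vector is isotropic, and its marginals have bounded moments of order $2+2/(2n+1)$.

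All the matrices are block diagonal. On the first block, $0\preceq\Har\preceq\Ave\preceq4+\op$ by the Gaussian norm bound. On the second block, $\BW_i=\Id+4\operatorname{diag}(m_{i1},\ldots,m_{id})+\op$, where $m_{il}$ counts the columns of $\BX_i$ equal to $(0,2\sqrt Nv_l)$.

Since $d\mu^{n+1}\to0$, a union bound shows that $\sum_im_{il}\leq n$ for all $l$, with probability tending to one. The event $m_{1l}=\cdots=m_{nl}=1$ has probability $(1+o(1))\mu^n$, and two such events occur together with probability at most $\mu^{2n}$. Since $d\mu^n\to\infty$, Chebyshev's inequality shows that one of them occurs with probability tending to one. Therefore $\|\Ave-\Id\|$ and $\|\Har-\Id\|$ both tend to $4$ in probability.
\end{example}

\begin{example}[The constant in \eqref{eq:V} is sharp]
Let $n=2$ and $1<\bar\gamma<2$. Let $x$ be uniform on the sphere of radius $\sqrt{\bar\gamma N}$ with probability $P/(\bar\gamma N)$, and zero otherwise. Then $x$ is isotropic, \eqref{eq:M} holds, and $\Phi(|x|^2)=\bar\gamma N\Id$. Each group has about $P/\bar\gamma$ non-zero columns. So, with probability tending to one, $\Har$ is singular and $\|\Har-\Id\|\geq1$.

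Put $s:=\sqrt{\bar\gamma/2}$ and $b:=\sqrt{1-s^2}$. The scalar pair $z=(b+s)^2$, $C=b(b+s)$ solves \eqref{eq:fixed} exactly. So do the pairs $z=(1\pm s)^2$, $C=1\pm s$ for the pooled sample. Lemma~\ref{lem:barrier} gives
\[
\Har\preceq1+2bs+\op,\qquad(1-s)^2-\op\preceq\Ave\preceq(1+s)^2+\op .
\]
Here $2bs<1$, because $b\neq s$. For small fixed $\theta>0$, the symmetric Kubo--Ando mean $(1-\theta)\Har+\theta\Ave$ therefore has error at most a constant smaller than $1$, with probability tending to one. It is strictly better than the harmonic mean.
\end{example}

\end{document}
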